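\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{roadmap}{\par\noindent{\bf Proof Roadmap\ }}{\par\medskip}
\def\RR{\mathbb R}\def\EE{\mathbb E}\def\ZZ{\mathbb Z}
\def\cH{\mathcal H}\def\cR{\mathcal R}\def\cS{\mathcal S}\def\cA{\mathcal A}\def\cZ{\mathcal Z}
\def\bn{\mathbf n}\def\rk{\operatorname{rk}}\def\dist{\operatorname{dist}}\def\diam{\operatorname{diam}}

\title{When Is Gaussian Process Regression with Nearest Neighbours Universally Consistent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process ($GP$) regression is often scaled to massive data sets by predicting from the $m$ nearest neighbours of each test point, as in $GPnn$ and $NNGP$. By Stone's theorem, the plain average over those neighbours is consistent for every distribution with a square-integrable response. We determine when the $GP$ predictor shares this property. For a Mat\'ern kernel of smoothness $\nu$, in any dimension $d\ge2$ and for any $m_n\to\infty$ with $m_n/n\to0$, it is universally consistent if and only if $\nu<1$. The positive half rests on an $L_2$ bound for the signed kriging weights which holds on every finite point set, with a constant independent of $n$ and $m$. For $\nu>1$ and for the squared exponential kernel we find a sharp threshold in $d\ge3$: the predictor is consistent for all bounded data exactly when $m_n=O(n^{2/(d+2)})$. Above this size there are a design on the unit cube and a continuous regression function for which the predictions diverge almost surely along a subsequence, whatever the hyperparameters. This also corrects two consistency statements in the recent literature.
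\end{abstract}

\section{Introduction}

Exact $GP$ regression on $n$ observations costs $O(n^3)$ operations. The $GPnn$ method \citep{GPnn23} and the response form of the Nearest Neighbour Gaussian Process, $NNGP$ \citep{Datta,Finley}, avoid this cost by applying the $GP$ formulas only to the $m$ observations closest to the test point. They can be viewed as $m$-nearest-neighbour ($m$-NN) regression with the equal weights replaced by kriging weights.

The basic guarantee for $m$-NN regression is the theorem of \citet{Stone}. If $m_n\to\infty$ and $m_n/n\to0$, its risk tends to zero for \emph{every} distribution of $(X,Y)$ with $\EE Y^2<\infty$. \citet{AMS} put the corresponding question for $GPnn$ at the head of their list of open problems. Their consistency theorem concerns a restricted class: the regression function and the noise variance are bounded and almost everywhere continuous, the covariates satisfy a moment condition, and $m_n\propto n^\gamma$ with $\gamma<1/3$. Their argument treats the kriging weights as a small perturbation of $1/m$. In general the weights are far from $1/m$ and change sign, so three questions remain.
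\begin{itemize}
\item Does Stone's theorem hold for $GPnn$ in full?
\item Does the answer depend on the kernel or on its hyperparameters?
\item Can a neighbourhood with $m_n/n\to0$ be too large?
\end{itemize}
The answers depend on whether the kernel is smooth enough to extrapolate a slope. Our contributions are the following.
\begin{enumerate}
\item \textbf{A dichotomy.} In dimension $d\ge2$, $GPnn$ with a Mat\'ern-$\nu$ kernel is universally consistent if and only if $\nu<1$ (Theorem~\ref{thm:main}).
\item \textbf{Stone's theorem for rough kernels.} For such kernels, nearest-neighbour kriging is a bounded operator on $\ell_2$, uniformly over all point sets and all $m$ (Theorem~\ref{thm:stable}). Universal consistency follows in every dimension from the single condition $m_n\to\infty$ (Theorem~\ref{thm:univ}).
\item \textbf{A sharp neighbourhood size for smooth kernels.} With a smooth kernel and $d\ge2$, no sequence satisfying Stone's conditions gives universal consistency (Theorem~\ref{thm:never}). For bounded data in $d\ge3$ we identify exactly which sequences give consistency (Theorem~\ref{thm:threshold}). For all other sequences, the predictor can diverge at almost every test point.
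\end{enumerate}
The main text states the results and outlines their proofs. Complete proofs are in the appendices.

\section{Prior Work}

Conditioning on nearby observations goes back at least to \citet{Vecchia}. \citet{GPnn23} found the large-$n$ limits of $GPnn$ for fixed $m$. \citet{SAP} gave rates when the regression function is a stationary random field. The closest work is \citet{AMS}, whose predictors we adopt. Remark~\ref{rem:AMS} compares their consistency statements with ours.

Stone's criterion for universal consistency requires the local average of $|\varphi|$, taken with the absolute weights, to be dominated in expectation by $\EE|\varphi(X)|$. See \citet{GKKW}, and \citet{GPWW} for recent work on this condition. Unconstrained local least-squares fits can be inconsistent \citep{GKKW}. Consistency has been recovered by changing the estimator, either by trimming the weights \citep{Stone} or by bounding the coefficients \citep{Kohler}. \citet{Hable} proved consistency of kernel methods localised to nearest neighbours, with a regularisation sequence chosen for that purpose. We leave the estimator unchanged, and fixed $GP$ hyperparameters give a ridge parameter of order only $1/m$. Without localisation, leave-one-out arguments control a ridge of this size \citep{Zhang}.

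Locality of kriging weights is known as the screening effect \citep{MStein}. The bounds of \citet{HNW} and \citet{SKO} concern interpolation at evenly spread points, whereas universal consistency needs bounds for arbitrary point sets.

Our proofs borrow several ideas. We use the cone argument of \citet{Stone}, conjugation by a weight \citep{CT}, and a critical radius modelled on that of \citet{Shen}. We obtain low-dimensional approximations from a Caccioppoli inequality, as in \citet{BH}, and we use the uncrossing argument for submodular functions \citep{Edmonds}. The counterexamples use the fact that smooth kernels reproduce polynomial fits in the flat limit \citep{DF,BATU}. We prove the version of this fact that we need.

\section{Preliminaries}

\paragraph{Notation.} The pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d.\ in $\RR^d\times\RR$, and $f(x)=\EE[Y\mid X=x]$. We write $|\cdot|$ for the Euclidean norm, which also defines the nearest neighbours. Ties are broken at random, as in \citet{DGKL}: every point, including the test point, carries an independent uniform label, and among equidistant points those whose labels are closest to the test label come first.

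\paragraph{The $GPnn$ Predictor.} Throughout we make the following assumption.
\begin{enumerate}[({AK.}1)]
\item The function $c:[0,\infty)\to\RR$ is continuous and strictly decreasing, $c(0)=1$, and $c(|x-x'|)$ is positive definite on $\RR^d$.
\end{enumerate}
We write $\psi=1-c$. The hyperparameters are $\Theta=(\hat\sigma_\xi^2,\hat\sigma_f^2,\hat\ell)\in(0,\infty)^3$, and $\lambda=\hat\sigma_f^2/\hat\sigma_\xi^2$. Let $x_1,\dots,x_m$ be the nearest neighbours of $x$ and $y_1,\dots,y_m$ their responses. The kriging weights and the predictor are
\[
w=\Big[c\big(|x_k-x_l|/\hat\ell\big)+\lambda^{-1}\delta_{kl}\Big]_{k,l}^{-1}\Big[c\big(|x-x_k|/\hat\ell\big)\Big]_k,
\qquad \hat f_n(x)=\Gamma\sum_{k=1}^m w_ky_k .
\]
Here $\Gamma=1+1/(\lambda m)$ is the bias correction of \citet{AMS}. All our results also hold with $\Gamma=1$.

\paragraph{The $NNGP$ Predictor.} In the $NNGP$ model $Y=t(X)^Tb+W(X)+\xi$, where $t$ is a known vector of regressors, $\EE[\xi\mid X]=0$, and $W$ is a measurable random field independent of the covariates and the noise. For a fixed $\hat b$, the predictor is $t(x)^T\hat b$ plus the $GPnn$ prediction from the residuals $Y_i-t(X_i)^T\hat b$. Its target is $t(x)^Tb+W(x)$.

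\subsection{$L_2$-risk and Universal Consistency}

\begin{definition}[Universal Consistency]
The risk is $\cR_n=\EE(\hat f_n(X)-f(X))^2$. The predictor with $m=m_n$ is \emph{universally consistent} if $\cR_n\to0$ for every distribution of $(X,Y)$ with $\EE Y^2<\infty$.
\end{definition}

\section{Universal Consistency of $GPnn$ and $NNGP$}

We distinguish two classes of kernels.
\begin{enumerate}[({AK.}1)]\setcounter{enumi}{1}
\item \emph{Rough kernels.} The kernel has a smooth spectral density $S$ on $\RR^d$. For some $0<p<1$ and all multi-indices $\beta$,
\[
S(\omega)\ge C^{-1}(1+|\omega|)^{-d-2p},\qquad |\partial^\beta S(\omega)|\le C_\beta(1+|\omega|)^{-d-2p-|\beta|}.
\]
\item \emph{Smooth kernels.} For every $t>0$, $\psi(tr)/\psi(r)\to t^2$ as $r\to0$.
\end{enumerate}
The Mat\'ern-$\nu$ kernel has $S(\omega)\propto(2\nu+|\omega|^2)^{-\nu-d/2}$, so for $\nu<1$ it is rough with $p=\nu$. As $r\to0$, $\psi(r)$ is asymptotic to a multiple of $r^2\log(1/r)$ when $\nu=1$, and to a multiple of $r^2$ when $\nu>1$. These kernels are therefore smooth, and so is the squared exponential kernel, which we label $\nu=\infty$. Theorems~\ref{thm:univ} and~\ref{thm:never} below combine to give our main result.

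\begin{theorem}[The Dichotomy]\label{thm:main}
Let $d\ge2$, $m_n\to\infty$ and $m_n/n\to0$, and fix any $\Theta$. Then $GPnn$ with the Mat\'ern-$\nu$ kernel, $0<\nu\le\infty$, is universally consistent if and only if $\nu<1$.
\end{theorem}

The positive half comes from a deterministic inequality.

\begin{theorem}[Stability of Nearest-Neighbour Kriging]\label{thm:stable}
Assume (AK.2). Let $x_0,\dots,x_n\in\RR^d$ and $g_0,\dots,g_n\in\RR$ be arbitrary, and let $1\le m\le n$. Let $\mu_i$ be the prediction at $x_i$, with $\Gamma=1$, from the values $g_k$ at its $m$ nearest neighbours among the other $n$ points. Then
\[
\sum_{i=0}^n\mu_i^2\le C(1+\lambda)^2\sum_{i=0}^ng_i^2,
\]
where $C$ depends only on $c$ and $d$.
\end{theorem}

\begin{roadmap}
\emph{Full proof:} Appendix~\ref{app:stable}.

\noindent\emph{Strategy.} Group the test points whose neighbourhood balls have similar positions and radii. Each group can be handled with a bounded constant. The difficulty is that one observation may lie near the boundaries of balls of arbitrarily many sizes, and so be used by arbitrarily many groups.
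\begin{itemize}
\item Lemma~\ref{lem:screen} bounds the total influence of distant data on one group.
\item Lemma~\ref{lem:weight} shows that the data near any one boundary point of a ball have a discounted influence at its centre. This is where $p<1$ is essential.
\item Lemma~\ref{lem:pack} chooses one boundary point on each ball so that every observation is close to the chosen point on nearly all the balls containing it.
\end{itemize}
\end{roadmap}

\begin{theorem}[Universal Consistency]\label{thm:univ}
Assume (AK.2), with any $d\ge1$, and let $1\le m_n\le n$. Then $GPnn$ is universally consistent if and only if $m_n\to\infty$. In that case, for each distribution, $\cR_n\to0$ uniformly on compact sets of hyperparameters.
\end{theorem}

\begin{roadmap}
\emph{Full proof:} Appendix~\ref{app:stable}.

\noindent\emph{Strategy.} Split $Y$ into a smooth function of $X$, bounded noise, and a remainder that is small in $L_2$. The posterior variance controls the first two parts. Theorem~\ref{thm:stable} and exchangeability control the third.
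\end{roadmap}

\begin{corollary}[$NNGP$]\label{cor:nngp}
Assume (AK.2) and $m_n\to\infty$. If $t(X)$, $W(X)$ and $\xi$ are square-integrable, the $NNGP$ risk tends to zero for every $\hat b$.
\end{corollary}

The field $W$ need not be Gaussian, stationary or continuous, and its covariance need not be related to $c$.

\section{Smooth Kernels and the Critical Neighbourhood Size}

Throughout this section $m_n\to\infty$ and $m_n/n\to0$.

\begin{theorem}[Failure of Universal Consistency]\label{thm:never}
Assume (AK.3) and $d\ge2$. There are a covariate density on $[0,1]^d$ and a noise-free response $Y=f(X)$ with $\EE Y^2<\infty$ such that $\limsup_n\cR_n=\infty$ for every $\Theta$.
\end{theorem}

\begin{roadmap}
\emph{Full proof:} Appendix~\ref{app:smooth}.

\noindent\emph{Strategy.} On neighbourhoods of a suitable diameter, $GPnn$ reduces to an affine least-squares fit (Lemma~\ref{lem:flat}). Lemma~\ref{lem:pattern}(a) gives a planar design in which one cluster of responses causes the same loss at arbitrarily many scales.
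\end{roadmap}

That example has an unbounded response, and its errors occur on sets of small probability. In three or more dimensions a much stronger failure occurs, and we can locate its onset exactly.

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Assume (AK.3) and $d\ge3$, and put $\kappa_n=m_n\,\psi\big((m_n/n)^{1/d}\big)$.
\begin{enumerate}[(i)]
\item If $(\kappa_n)$ is bounded, then $\cR_n\to0$ whenever $X$, $f$ and $\mathrm{Var}(Y\mid X)$ are bounded.
\item If $(\kappa_n)$ is unbounded, there are a law for $X$ on $[0,1]^d$ giving zero mass to every sphere, a continuous $f:\RR^d\to[0,\frac14]$, and a subsequence $(n_k)$ with the following property. For every response with regression function $f$ and $\mathrm{Var}(Y\mid X)\le1$, and every compact $\cS\subset(0,\infty)^3$,
\[
\inf_{\Theta\in\cS}\hat f_{n_k}(X)\longrightarrow+\infty\qquad\text{almost surely.}
\]
\end{enumerate}
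\end{theorem}

\begin{roadmap}
\emph{Full proof:} Appendix~\ref{app:smooth}.

\noindent\emph{Strategy.} If $\kappa_n$ is bounded, then $m|w|^2$ is uniformly integrable, which suffices for (i). Otherwise the cube has room for order $n/m$ separated copies of the design in Lemma~\ref{lem:pattern}(b), each wide enough for the fit to be affine. Nesting this construction gives (ii).
\end{roadmap}

For $1<\nu\le\infty$, boundedness of $\kappa_n$ means $m_n=O(n^{2/(d+2)})$. For $\nu=1$ it means $m_n=O\big(n^{2/(d+2)}(\log n)^{-d/(d+2)}\big)$. Thus the usual choice $m_n\asymp n^{2q/(2q+d)}$ for a $q$-smooth function is past the threshold whenever $q>1$.

Clipping the predictions does not remove the failure in (ii). With Bernoulli responses the Bayes classifier always returns $0$, while the plug-in classifier returns $1$ with probability tending to one along $(n_k)$.

\begin{remark}[Relation to earlier statements]\label{rem:AMS}
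With standard Gaussian noise and the squared exponential kernel, the example in (ii) satisfies the hypotheses of two results of \citet{AMS}. It contradicts the growing-$m$ part of their ``Universal Point-Wise Consistency'' theorem for $d\ge3$. It also contradicts their ``Universal Consistency'' theorem for $d\ge5$ and $2/(d+2)<\gamma<1/3$. The discrepancy arises in the Gram matrix lemma of their Appendix~B. That lemma takes the condition number of $\hat\sigma_\xi^2I+\hat\sigma_f^2\mathbf 1\mathbf 1^T$ to be $1$, whereas it is at least $1+\lambda m$ for $m\ge2$. Our examples contradict neither their fixed-$m$ limits nor their rate theorem, whose choice of $m_n$ keeps $\kappa_n$ bounded.
\end{remark}

\begin{remark}[Cause and remedy]
For $m=n$, Theorem~\ref{thm:stable} holds for every kernel, by \eqref{eq:solve} and \eqref{eq:loo} below. The proof of Theorem~\ref{thm:univ} then shows that the exact $GP$ is consistent whenever its reproducing kernel Hilbert space is dense in $L_2(P_X)$, as it is for $0<\nu\le\infty$. So the failure is caused by localisation. It can be removed by a small change of kernel. If $c$ is Mat\'ern with $1\le\nu\le\infty$ and $0<\epsilon<1$, then $(1-\epsilon)c(r)+\epsilon e^{-r}$ satisfies (AK.2) with $p=\frac12$.
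\end{remark}

\section{Summary and Conclusions}

Nearest-neighbour $GP$ regression inherits Stone's theorem when the kernel is rough, and then it needs no upper limit on the neighbourhood size. With a smooth kernel and $d\ge2$ it does not, although both the neighbour average and the exact $GP$ are universally consistent. The hyperparameters play no part in this distinction.

Our counterexamples use very irregular designs, so they are compatible with fast rates for smooth kernels on regular designs. We leave two cases open for smooth kernels: universal consistency in $d=1$, and the threshold for bounded data in $d=2$.

\appendix
\numberwithin{equation}{section}

\section{Preliminaries on Weights and Neighbour Sets}

Let $\cH$ be the reproducing kernel Hilbert space of $c(|x-x'|/\hat\ell)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm, and $c_x=c(|\cdot-x|/\hat\ell)$. The kriging weights minimise
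\[
F(w)=\lambda^{-1}|w|^2+\Big\|c_x-\sum_kw_kc_{x_k}\Big\|^2 .
\]
The minimum $F^*$ is the posterior variance of the latent function divided by $\hat\sigma_f^2$. Let $m'\le m$, and let $r$ be the distance from $x$ to its $m'$-th neighbour. Comparing with zero weights, and with equal weights on the first $m'$ neighbours, gives the first of the bounds
\begin{equation}\label{eq:F}
F^*\le\min\Big\{1,\frac1{\lambda m'}+2\psi(r/\hat\ell)\Big\},\qquad |w|^2\le\lambda F^*,\qquad \Big|u(x)-\sum_kw_ku(x_k)\Big|^2\le F^*\|u\|^2 .
\end{equation}
The other two, the last for all $u\in\cH$, follow from the definition of $F$.

Given $x_0,\dots,x_n$, let $M_i$ consist of $i$ and the indices of its $m$ nearest neighbours. Let $r(x)$ be the smallest radius of a closed ball about $x$ containing at least $m+1$ of the points. The function $r$ is $1$-Lipschitz. Put $r_i=r(x_i)$, and let $B_i$ be the closed ball with centre $x_i$ and radius $r_i$. It contains at least $m+1$ points and its interior contains at most $m$. Hence \emph{no $B_i$ lies in the interior of another}.

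\begin{lemma}[Stone's cones]\label{lem:cone}
For each $k$, the set $\{i:k\in M_i\}$ splits into at most $C_d$ classes, each of size at most $2m+1$. If $i,j$ lie in one class and $|x_j-x_k|<|x_i-x_k|$, then $j\in M_i$.
\end{lemma}
\begin{proof}
The indices with $x_i=x_k$ form one class. By the tie-breaking rule, at most $m$ of them have labels on either side of the label of $k$. Classify the other indices by finitely many cones with apex $x_k$ and angular diameter less than $\pi/3$. Within a cone, $|x_j-x_k|\le|x_i-x_k|$ implies $|x_j-x_i|<|x_k-x_i|$, and so $j\in M_i$. Taking $i$ farthest from $x_k$ bounds the size of the class by $m$.
\end{proof}

\section{A Packing Inequality for Nearest-Neighbour Balls}

In this section $\mathcal F$ is a finite family of closed balls $B$, with centres $o_B$ and radii $r_B>0$, none of which lies in the interior of another. We assume that, for all $x$ and $t$, at most $C_0$ of them satisfy $t\le r_B<2t$ and $|o_B-x|\le10t$. Constants may depend on $d$ and $C_0$.

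\begin{lemma}[One exceptional point per ball]\label{lem:pack}
For each $0<\epsilon\le\frac12$ there are points $z_B\in\partial B$ such that, for every $x\in\RR^d$,
\[
\#\{B\in\mathcal F:\ x\in B,\ |x-z_B|>\epsilon r_B\}\le C\log(1/\epsilon).
\]
\end{lemma}
\begin{proof}
It suffices to treat $\epsilon$ smaller than a constant depending on $d$. Put $\tau=\epsilon^3$.

\emph{Step 1: separating the scales.} In each dyadic range $[t,2t)$ of radii, colour the balls with $C_0$ colours so that balls of one colour have centres more than $10t$ apart. Classify the balls by colour and by dyadic exponent modulo $\lceil\log_2(200/\epsilon^4)\rceil$. There are $O(\log(1/\epsilon))$ classes, so it suffices to bound the count by a constant in each.

One class consists of generations $l=0,1,\dots$ with radii in $[t_l,2t_l)$, where $t_{l+1}\le\epsilon\tau t_l/200$. Two balls of generation $l$ are at distance more than $6t_l$. Put $\eta_l=8t_{l+1}\le\epsilon\tau t_l/25$.

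\emph{Step 2: an approximate rank.} For a finite family of vectors $\bn$, put
\[
\rk=\frac{\log\det\big(I+\tau^{-2}\sum\bn\bn^T\big)}{\log\tau^{-2}}.
\]
Adding a vector $\bn'$ increases the numerator by $\log(1+\bn'^TG^{-1}\bn')$, where $G=\tau^2I+\sum\bn\bn^T$. Thus $\rk$ is monotone and submodular.

Let $\Phi(y)=16y(4d+4-y)$. This function increases on $[0,2d+2]$ to its maximum $N=64(d+1)^2$. For small $\epsilon$, and for families of at most $N+1$ vectors of length at most $2$, the following hold.
\begin{enumerate}[(a)]
\item The rank is at most $d+1$.
\item Moving each vector by at most $\tau$ changes $\Phi(\rk)$ by at most $1$. Indeed, the two matrices $G$ bound each other up to the factor $2N+3$.
\item Let $e$ be a unit vector with $|\bn\cdot e|\le\tau$ throughout the family. Adding $\bn'$ with $|\bn'\cdot e|\ge\epsilon/10$ raises the rank by at least $\frac12$. Indeed, $\bn'^TG^{-1}\bn'\ge(\bn'\cdot e)^2/(e^TGe)\ge\epsilon^{-4}/(100(N+2))$, while $\tau^{-2}=\epsilon^{-6}$.
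\end{enumerate}
Put $\bn_B(x)=(x-o_B)/r_B$. For a set $A$ of balls, let $\rk_x(A)$ be the rank of the family $(\bn_B(x))_{B\in A}$.

\emph{Step 3: the induction.} We choose the points $z_B$ one generation at a time, starting with the largest balls. Once $z_B$ is chosen, put $\Sigma_B=\{y\in\partial B:|y-z_B|\ge\epsilon r_B/2\}$. Let $A_l(x)$ be the set of balls $B$ of generation at most $l$ with $\dist(x,\Sigma_B)\le\eta_l$, and let $A_{-1}(x)=\emptyset$. We maintain the property
\begin{equation}\label{eq:inv}
|A|\le\Phi(\rk_x(A))\qquad\text{for all $x$ and all $A\subset A_l(x)$}.
\end{equation}
In particular $|A_l(x)|\le N$.

Assume \eqref{eq:inv} for $l-1$, and let $B$ be of generation $l$. Let $A'(x)\subset A_{l-1}(x)$ consist of the balls $B'$ of earlier generations with $\dist(x,\Sigma_{B'})\le\eta_l$. Call $x$ \emph{blocked} if $\dist(x,\partial B)\le\eta_l$ and some $A\subset A'(x)$ satisfies
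\[
|A|+1>\Phi\big(\rk_x(A\cup\{B\})\big).
\]
Step 4 shows that any two blocked points are less than $\epsilon r_B/4$ apart. Choose $z_B$ within $\eta_l$ of a blocked point, or arbitrarily if there is none. Every blocked point is then at distance at least $\epsilon r_B/4-\eta_l>\eta_l$ from $\Sigma_B$. Since $A_l(x)$ consists of $A'(x)$ and at most one ball of generation $l$, property \eqref{eq:inv} follows for $l$.

\emph{Step 4: blocked points are close together.} Suppose that $x_1,x_2$ are blocked, with witnessing sets $A_1,A_2$, and that $|x_1-x_2|\ge\epsilon r_B/4$. Since $|x_1-x_2|\le5t_l$ and $5t_l+\eta_l\le8t_l$, we have $A_1\cup A_2\subset A_{l-1}(x_1)$.

Put $e=(x_1-x_2)/|x_1-x_2|$. For any ball $B'$,
\[
\bn_{B'}(x_1)\cdot e=\frac{|x_1-x_2|}{2r_{B'}}+\frac{|x_1-o_{B'}|^2-|x_2-o_{B'}|^2}{2r_{B'}|x_1-x_2|}.
\]
If both points are within $\eta_l$ of $\partial B'$, the second term is at most $2\eta_l/|x_1-x_2|\le\tau/3$ in absolute value. Balls of earlier generations satisfy $|x_1-x_2|/r_{B'}\le\tau/40$. Hence $|\bn_{B'}(x_1)\cdot e|\le\tau$ for $B'\in A_1\cap A_2$. Taking $B'=B$ gives $|\bn_B(x_1)\cdot e|\ge\epsilon/8-\tau/3\ge\epsilon/10$. By symmetry the same bound holds for $\bn_B(x_2)$.

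Let $y_0=\rk_{x_1}(A_1\cap A_2)$. For $j=1,2$, let $y_j$ be the rank of $(\bn_{B'}(x_1))_{B'\in A_j}$ together with $\bn_B(x_j)$. By (a) and (c), $y_0+\frac12\le y_j\le d+1$. By submodularity, $\rk_{x_1}(A_1\cup A_2)\le y_1+y_2-y_0$. The blocking inequalities, (b) and the induction hypothesis give
\[
\Phi(y_1)+\Phi(y_2)-3<|A_1|+|A_2|=|A_1\cap A_2|+|A_1\cup A_2|\le\Phi(y_0)+\Phi(y_1+y_2-y_0).
\]
This is impossible, because
\[
\Phi(y_1)+\Phi(y_2)-\Phi(y_0)-\Phi(y_1+y_2-y_0)=32(y_1-y_0)(y_2-y_0)\ge8 .
\]

\emph{Step 5: counting.} Let $B^*$ be the smallest ball of the class containing $x$, and let $l+1$ be its generation. Any other ball $B\ni x$ of the class has generation at most $l$. The ball $B^*$ meets $B$ and does not lie in its interior, so it contains a point $y\in\partial B$. This point satisfies $|x-y|\le\eta_l$. If $|x-z_B|>\epsilon r_B$, then $y\in\Sigma_B$, and so $B\in A_l(x)$. The count for the class is therefore at most $N+1$.
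\end{proof}

\begin{lemma}[Packing inequality]\label{lem:carleson}
For $\alpha>0$, points $x_k$ and real numbers $g_k$,
\[
\sum_{B\in\mathcal F}\ \min_{z\in\partial B}\ \sum_{x_k\in B}g_k^2\Big(\frac{|x_k-z|}{r_B}\Big)^{2\alpha}\le C_\alpha\sum_kg_k^2 .
\]
\end{lemma}
\begin{proof}
Let $\gamma=\sum_kg_k^2\delta_{x_k}$. For $j\ge1$, apply Lemma~\ref{lem:pack} with $\epsilon=2^{-j}$, and put $L_j(B)=\gamma\{x\in B:|x-z_B|>2^{-j}r_B\}$. Then $\sum_BL_j(B)\le Cj\,\gamma(\RR^d)$.

If $\gamma(B)>0$, draw $y$ from the normalised restriction of $\gamma$ to $B$, and let $z$ be a point of $\partial B$ nearest to $y$. If $x$ and $y$ are both within $2^{-j}r_B$ of $z_B$, then $|x-z|\le3\cdot2^{-j}r_B$. Hence
\[
\EE\,\gamma\{x\in B:|x-z|>3\cdot2^{-j}r_B\}\le2L_j(B).
\]
The minimum for $B$ is at most the average over $z$, and so is at most $2\sum_{j\ge1}(6\cdot2^{-j})^{2\alpha}L_j(B)$. Summing over $B$ proves the lemma.
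\end{proof}

\section{Key Estimates for Rough Kernels}\label{app:rough}

Assume (AK.2). By rescaling the points we take $\hat\ell=1$. Constants now depend only on $c$ and $d$.

Put $s=p+d/2$. Then $\langle u,v\rangle=\int a\,\hat u\,\overline{\hat v}\,d\omega$, where $a$ is a constant multiple of $1/S$. We have $a\asymp(1+|\omega|)^{2s}$ and $|\partial^\beta a|\le C_\beta(1+|\omega|)^{2s-|\beta|}$. In particular $\cH$ is the Sobolev space $H^s(\RR^d)$. We use three standard facts.
\begin{enumerate}[({H}1)]
\item Since $\psi(r)\le Cr^{2p}$, we have $|u(x)-u(y)|\le C|x-y|^p\|u\|$. If the support of $u$ has diameter $O(t)$, it follows that $\|u\|_\infty\le Ct^p\|u\|$ and $\|u\|_{L_2}\le Ct^s\|u\|$.
\item If in addition $|\partial^\beta\phi|\le At^{-|\beta|}$ for $|\beta|\le\lceil s\rceil$ within distance $t$ of the support of $u$, then $\|\phi u\|\le CA\|u\|$. This is the usual multiplier bound, rescaled from $t=1$, with the term $t^{-s}\|u\|_{L_2}$ absorbed by (H1).
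\item If the supports of $u$ and $v$ are at positive distance, then $\langle u,v\rangle=\iint J(x-y)u(x)v(y)\,dx\,dy$, where $|J(x)|\le C|x|^{-d-2s}$. This is the kernel estimate for a symbol of order $2s$ \citep[Chapter~VI, \S4]{EStein}.
\end{enumerate}

For an index set $M$, put
\[
E_M(u,v)=\langle u,v\rangle+\lambda\sum_{k\in M}u(x_k)v(x_k),\qquad E_M(u)=E_M(u,u).
\]
The posterior mean $v=v_M^g$ given the data $(g_k)_{k\in M}$ is characterised by the first of the relations
\begin{equation}\label{eq:solve}
E_M(v,u)=\lambda\sum_{k\in M}g_ku(x_k)\quad(u\in\cH),\qquad E_M(v)\le\lambda\sum_{k\in M}g_k^2 .
\end{equation}
The second follows by taking $u=v$.

Let $D$ be an open ball with centre $o$ and radius $R$. Write $E_D$ for the form built from all the points in $D$. Put $L=\lceil s\rceil$. Fix cutoffs $\chi_0,\dots,\chi_L\in C_c^\infty(D)$ with values in $[0,1]$, obtained by translating and dilating fixed ones. We require that $\chi_0=1$ on $\{|x-o|\le R/2\}$, and that $\chi_{l+1}=1$ on a neighbourhood of the support of $\chi_l$. Define
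\begin{gather*}
\|v\|_D^2=E_D(\chi_Lv)+\int\frac{v(x)^2}{(R+|x-o|)^{2s}}\,dx,\\
\cZ_D=\{v\in\cH:\ E_D(v,u)=0\text{ for all $u\in\cH$ with compact support in }D\}.
\end{gather*}
If two posterior means use all the points of $D$, with the same data there, their difference lies in $\cZ_D$.

\begin{lemma}[Screening on an arbitrary point set]\label{lem:screen}
For the indices $i$ with $|x_i-o|\le R/2$, there are numbers $\theta_i\ge0$ such that
\[
\lambda v(x_i)^2\le\theta_i\|v\|_D^2\quad(v\in\cZ_D),\qquad \theta_i\le C\lambda R^{2p},\qquad\sum_i\theta_i\le C.
\]
\end{lemma}
\begin{proof}
Let $\theta_i$ be the best constant in the first inequality. Applying (H1) to $\chi_Lv$ gives the second. The sum $\sum_i\theta_i$ is the squared Hilbert--Schmidt norm of the map $v\mapsto(\sqrt\lambda\,v(x_i))_i$ on the inner product space $(\cZ_D,\|\cdot\|_D)$. This map has norm at most $1$. We bound its singular values by restricting it to functions that vanish on a lattice $b\ZZ^d$, where $b=\delta R$ and $0<\delta\le1$.

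\emph{Step 1: a sampling inequality.} Let $u\in\cH$ vanish on $b\ZZ^d$, and put $\omega_k=\omega+2\pi k/b$ for $k\in\ZZ^d$. Poisson summation gives $\sum_k\hat u(\omega_k)=0$ almost everywhere. For $\omega\in[-\pi/b,\pi/b]^d$, Cauchy--Schwarz and $2s>d$ then give
\[
|\hat u(\omega)|^2\le Cb^{2s}\sum_{k\ne0}|\omega_k|^{2s}|\hat u(\omega_k)|^2 .
\]
Outside this cube $b|\omega|\ge\pi$. Integrating, we get $\|u\|_{L_2}\le Cb^s\|u\|$. Hence $\|V^s\hat u\|_{L_2}\le C\|u\|$, where $V(\omega)=1+b^{-1}+|\omega|$.

\emph{Step 2: a commutator bound.} We have $V\ge1/b$ and $V(\omega)\le V(\omega')(1+R|\omega-\omega'|)$. Since $2s>1$,
\begin{align*}
|a(\omega)-a(\omega')|&\le C|\omega-\omega'|\max\{V(\omega),V(\omega')\}^{2s-1}\\
&\le C\delta\,(1+R|\omega-\omega'|)^{s+1}V(\omega)^sV(\omega')^s .
\end{align*}
By scaling, $\int|\hat\chi_l(\omega)|(1+R|\omega|)^{s+1}d\omega\le C$. The form $\langle\chi_lu,u'\rangle-\langle u,\chi_lu'\rangle$ has Fourier kernel proportional to $(a(\omega)-a(\omega'))\hat\chi_l(\omega-\omega')$. So for $u,u'$ vanishing on $b\ZZ^d$, Young's inequality and Step 1 give
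\[
|\langle\chi_lu,u'\rangle-\langle u,\chi_lu'\rangle|\le C\delta\|u\|\|u'\| .
\]

\emph{Step 3: iteration.} Let $v\in\cZ_D$ vanish on $D\cap b\ZZ^d$, and let $l<L$. Put $u=\chi_{l+1}v$ and $u'=\chi_lv$. From $E_D(v,\chi_l^2v)=0$ we get
\[
E_D(u')=\|u'\|^2-\langle v,\chi_lu'\rangle=\big[\langle\chi_lu,u'\rangle-\langle u,\chi_lu'\rangle\big]-\langle(1-\chi_{l+1})v,\chi_lu'\rangle .
\]
Step 2 bounds the bracket. By (H3), Cauchy--Schwarz and Step 1, the last term is at most
\[
C\|u'\|_{L_1}\int\frac{|v(x)|\,dx}{(R+|x-o|)^{d+2s}}\le C\,R^{d/2}b^s\|u'\|\cdot R^{-d/2-s}\|v\|_D=C\delta^s\|u'\|\|v\|_D
\]
in absolute value. Hence
\[
E_D(\chi_lv)^{1/2}\le C\delta\,E_D(\chi_{l+1}v)^{1/2}+C\delta^s\|v\|_D .
\]
After $L\ge s$ iterations, $E_D(\chi_0v)\le C\delta^{2s}\|v\|_D^2$. This holds on a subspace of $\cZ_D$ of codimension at most $C\delta^{-d}$. By the min-max principle, the $j$-th singular value is at most $Cj^{-s/d}$. These values are square-summable because $2s>d$.
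\end{proof}

The \emph{critical radius} of a non-empty index set $M$ is
\[
\rho_M(x)=\min\big\{t>0:\ \lambda t^{2p}\,\#\{k\in M:|x_k-x|\le t\}\ge1\big\}.
\]
It is the scale at which the variation of the field matches the averaged noise. It is positive and $1$-Lipschitz.

\begin{lemma}[Discounting the data near one point]\label{lem:weight}
There is $\alpha\in(0,\frac12]$, depending only on $c$ and $d$, with the following property. Suppose that $M$ contains the indices of all points in $D$, that $3R\le|z-o|\le5R$, and that $\rho_M(z)\le8R$. Then
\[
\|v_M^g\|_D^2\le C\lambda\sum_{k\in M}g_k^2\,\min\Big\{1,\frac{|x_k-z|+\rho_M(x_k)}R\Big\}^{2\alpha}.
\]
\end{lemma}
\begin{proof}
Put $\rho=\rho_M(z)$ and $\zeta(x)=(\rho^2+|x-z|^2)^{1/2}$. The function $\zeta$ is $1$-Lipschitz and satisfies $|\partial^\beta\zeta|\le C_\beta\zeta^{1-|\beta|}$.

\emph{Step 1: a Hardy inequality.} We claim that
\begin{equation}\label{eq:hardy}
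\int u^2\zeta^{-2s}dx\le CE_M(u)\qquad(u\in\cH).
\end{equation}
At least $(\lambda\rho^{2p})^{-1}$ points of $M$ lie within distance $\rho$ of $z$. Averaging over them and using (H1) gives $u(z)^2\le C\rho^{2p}E_M(u)$. Also $\int\zeta^{-2s}dx=C\rho^{-2p}$. So it remains to bound $\int|u(x)-u(z)|^2|x-z|^{-2s}dx$. This integral is at most $C\sum_{j\in\ZZ}e_j^2$, where
\[
e_j=2^{-pj}\sup_{|x-z|\le2^j}|u(x)-u(z)| .
\]
Let $b_l^2$ be the integral of $|\omega|^{2s}|\hat u|^2$ over $2^l\le|\omega|<2^{l+1}$. Fourier inversion and Cauchy--Schwarz give
\[
e_j\le C\sum_{l\in\ZZ}\min\big\{2^{-p(j+l)},\,2^{(1-p)(j+l)}\big\}\,b_l .
\]
The coefficients are summable because $0<p<1$. By Young's inequality, $\sum e_j^2\le C\sum b_l^2\le C\|u\|^2$. This proves \eqref{eq:hardy}.

\emph{Step 2: dyadic pieces.} Take $\chi\in C_c^\infty((\frac12,2))$ with $\sum_{j\in\ZZ}\chi(2^{-j}t)=1$ for $t>0$. Put $u_j=\chi(2^{-j}\zeta)u$ and $U_j=\{2^{j-2}<\zeta<2^{j+2}\}$. Cover the support of $\chi(2^{-j}\zeta)$ by boundedly many balls of radius $2^{j-4}$ whose doubles lie in $U_j$. Rescaling the standard cutoff estimate on each of them gives
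\[
\|u_j\|^2\le C\Big(|u|_{H^s(U_j)}^2+(1+2^{-2sj})\|u\|_{L_2(U_j)}^2\Big),
\]
where $|\cdot|_{H^s}$ is the Sobolev--Slobodeckij seminorm. The sets $U_j$ have bounded overlap. By \eqref{eq:hardy},
\begin{equation}\label{eq:pieces}
\sum_j\|u_j\|^2\le CE_M(u).
\end{equation}

\emph{Step 3: conjugation.} For $0<\alpha\le\frac12$, put $\phi=(\zeta/(\zeta+R))^\alpha$. Both $\phi$ and $1/\phi$ are bounded multipliers on $\cH$. For $\beta\ne0$ we have $|\partial^\beta\log\phi|\le C_\beta\alpha\zeta^{-|\beta|}$. Moreover $\phi(x)/\phi(y)$ lies between $1$ and $(\zeta(x)/\zeta(y))^\alpha$. We estimate
\[
\Delta_{jk}=\langle\phi^{-1}u_j,\phi u_k\rangle-\langle u_j,u_k\rangle .
\]

Suppose that $|j-k|\le2$. Dividing $\phi$ by one of its values on $U_j$ does not change $\Delta_{jk}$. After this, the functions $\phi^{\pm1}-1$ satisfy the hypothesis of (H2) for $u_j$ and $u_k$, with $A=C\alpha$. Hence $|\Delta_{jk}|\le C\alpha\|u_j\|\|u_k\|$.

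Suppose that $|j-k|\ge3$. The two supports are at distance at least $2^{\max(j,k)-2}$. For $x,y$ in these supports,
\[
|\phi(y)/\phi(x)-1|\le2^{\alpha(|j-k|+2)}-1\le4\alpha\,2^{|j-k|}.
\]
By (H1), $\|u_j\|_{L_1}\le C2^{j(d+p)}\|u_j\|$. Since $d+2s=2(d+p)$, (H3) gives
\[
|\Delta_{jk}|\le C\alpha\,2^{-|j-k|(d+p-1)}\|u_j\|\|u_k\| .
\]

The data term of $E_M$ is unchanged by conjugation. Summing over $j,k$ and using \eqref{eq:pieces}, we obtain $|E_M(\phi^{-1}u,\phi u)-E_M(u)|\le C\alpha E_M(u)$, with $C$ independent of $\alpha$. Fix $\alpha$ so that $C\alpha\le\frac12$.

\emph{Step 4: conclusion.} Let $v=v_M^g$ and $u=\phi v$. By Step 3 and \eqref{eq:solve},
\[
\tfrac12E_M(u)\le E_M(v,\phi u)=\lambda\sum_{k\in M}g_k\phi(x_k)u(x_k).
\]
Cauchy--Schwarz gives $E_M(u)\le4\lambda\sum_{k\in M}g_k^2\phi(x_k)^2$. We have $\phi\le\min\{1,\zeta/R\}^\alpha$ and $\zeta(x_k)\le\rho_M(x_k)+2|x_k-z|$. It therefore remains to show that $\|v\|_D^2\le CE_M(u)$.

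On $D$ we have $\zeta\asymp R$, so only boundedly many $u_j$ meet $D$, and these have $2^j\asymp R$. Applying (H2) to the multiplier $\chi_L/\phi$ and using \eqref{eq:pieces} gives $\|\chi_Lv\|^2\le CE_M(u)$. The data term of $E_D(\chi_Lv)$ obeys the same bound, since $\phi\asymp1$ on $D$. Finally, $R+\zeta\le14(R+|x-o|)$ and $\alpha\le s$, so $v^2(R+|x-o|)^{-2s}\le Cu^2\zeta^{-2s}$. Now apply \eqref{eq:hardy}.
\end{proof}

\section{Proving Stability and Universal Consistency}\label{app:stable}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We keep the conventions of Appendix~\ref{app:rough}, and write $v_i=v_{M_i}^g$ and $\rho_i=\rho_{M_i}$. Let $F_i^*\le1$ be the normalised posterior variance at $x_i$ given its $m$ neighbours. The Gaussian update on adding the observation $g_i$ gives
\begin{equation}\label{eq:loo}
\mu_i-g_i=(1+\lambda F_i^*)\,(v_i(x_i)-g_i).
\end{equation}
So it suffices to prove that $\sum_iv_i(x_i)^2\le C\sum_kg_k^2$.

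\emph{Step 1: small neighbourhoods.} Suppose that $\lambda mr_i^{2p}\le1$. By (H1) and \eqref{eq:solve},
\[
v_i(x_i)^2\le\frac2{m+1}\sum_{k\in M_i}v_i(x_k)^2+Cr_i^{2p}\|v_i\|^2\le\frac C{\lambda m}E_{M_i}(v_i)\le\frac Cm\sum_{k\in M_i}g_k^2 .
\]
By Lemma~\ref{lem:cone}, the sum over these indices is at most $C\sum_kg_k^2$. Call the remaining indices \emph{large}. For large $i$ we have $r_i>0$, and $\rho_i\le2r_i$ on $B_i$.

\emph{Step 2: grouping.} Repeatedly choose an ungrouped large index $j$ with the largest $r_j$, and call it a leader. Its group $Q_j$ consists of the ungrouped large indices $i$ with $|x_i-x_j|\le r_j/8$. These satisfy $\frac78r_j\le r_i\le r_j$. Two leaders are separated by more than an eighth of the larger of their radii. Comparing volumes gives, for every $A\ge1$, $x$ and $t$,
\begin{equation}\label{eq:sep}
\#\{\text{leaders }j:\ t/A\le r_j\le At,\ |x_j-x|\le At\}\le C_A .
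\end{equation}

Let $D_j$ be the open ball with centre $x_j$ and radius $R=r_j/4$. On $D_j$ we have $\frac34r_j\le r(x)\le\frac54r_j$, so by \eqref{eq:sep} these balls have bounded overlap. For $i\in Q_j$, the set $M_i$ contains the indices of all points in $D_j$. Every $z\in\partial B_i$ satisfies $3R\le|z-x_j|\le5R$ and $\rho_i(z)\le8R$. Thus Lemma~\ref{lem:weight} applies to $M_i$, $D_j$ and any such $z$. For $i\in Q_j$, let $\theta_i$ be given by Lemma~\ref{lem:screen} for $D_j$.

Let $\tilde v_j$ be the posterior mean on $M_j$ for the data that equal $g$ in $D_j$ and zero elsewhere. Put $H_j=\sum_{x_k\in D_j}g_k^2$. Then $\sum_{i\in Q_j}\tilde v_j(x_i)^2\le H_j$ by \eqref{eq:solve}, and $\|\tilde v_j\|_{D_j}^2\le C\lambda H_j$ by Lemma~\ref{lem:weight}. For $i\in Q_j$, the difference $v_i-\tilde v_j$ lies in $\cZ_{D_j}$. Apply Lemma~\ref{lem:screen} to this difference and Lemma~\ref{lem:weight} to $v_i$. Since $\sum_{i\in Q_j}\theta_i\le C$, we obtain
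\begin{equation}\label{eq:three}
\sum_{i\in Q_j}v_i(x_i)^2\le CH_j+C\max_{i\in Q_j}G_i+C\sum_{i\in Q_j}\theta_i\sum_{k\in M_i}g_k^2\Big(\frac{\rho_i(x_k)}{r_i}\Big)^{2\alpha},
\end{equation}
where
\[
G_i=\min_{z\in\partial B_i}\sum_{x_k\in B_i}g_k^2\Big(\frac{|x_k-z|}{r_i}\Big)^{2\alpha}.
\]

We sum \eqref{eq:three} over the leaders. By bounded overlap, the first terms total at most $C\sum_kg_k^2$. For the second terms, take one maximising ball $B_i$ from each group. No such ball lies in the interior of another, and \eqref{eq:sep} gives the packing condition. Lemma~\ref{lem:carleson} therefore bounds their total by $C\sum_kg_k^2$.

\emph{Step 3: the third term.} Fix $k$ and one class of Lemma~\ref{lem:cone}. It suffices to show that
\begin{equation}\label{eq:third}
\sum_i\theta_i\big(\rho_i(x_k)/r_i\big)^{2\alpha}\le C,
\end{equation}
where the sum is over the large indices of the class.

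Put $t_i=r_k+|x_i-x_k|$, so that $r_i\le t_i\le3r_i$. Let $I_l$ be the set of these indices with $2^l\le t_i<2^{l+1}$. For non-empty $I_l$, put
\[
\tau_l=\max\big\{2^{l+1},\,(\lambda|I_l|)^{-1/(2p)}\big\}.
\]
By \eqref{eq:sep}, $I_l$ meets boundedly many groups. The two bounds on $\theta_i$ in Lemma~\ref{lem:screen} then give
\[
\sum_{i\in I_l}\theta_i\le C\min\{1,\lambda|I_l|2^{2pl}\}\le C(2^l/\tau_l)^{2p}.
\]
Let $\tau=\tau_{l_0}$ be the smallest of the $\tau_l$. Since $\rho_i(x_k)\le2r_i$, the levels with $2^l<\tau$ contribute at most $C\sum_{2^l<\tau}(2^l/\tau)^{2p}\le C$ to \eqref{eq:third}.

If $2^l\ge\tau$, then $l>l_0$. For $i\in I_l$, Lemma~\ref{lem:cone} gives $I_{l_0}\subset M_i$. The points of $I_{l_0}$ lie within distance $\tau$ of $x_k$, and $\lambda\tau^{2p}|I_{l_0}|\ge1$. Hence $\rho_i(x_k)\le\tau$. These levels contribute at most $C\sum_{2^l\ge\tau}(\tau/2^l)^{2\alpha}\le C$. This proves \eqref{eq:third} and the theorem.
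\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ} and Corollary~\ref{cor:nngp}]
Sums over $k$ now run over the neighbours of $X$, and $\|\cdot\|_2$ is the $L_2$ norm of a random variable. The test pair and the training pairs, with their labels, are exchangeable. Taking expectations in Theorem~\ref{thm:stable} therefore gives, for every measurable $\varphi$,
\begin{equation}\label{eq:L2}
\Big\|\sum_kw_k\varphi(X_k,Y_k)\Big\|_2\le C(1+\lambda)\|\varphi(X,Y)\|_2 .
\end{equation}

Suppose that $m_n\to\infty$, and put $m'=\min\{m_n,\lfloor\sqrt n\rfloor\}$. Since $m'/n\to0$, the distance from $X$ to its $m'$-th neighbour tends to zero in probability \citep[Lemma~6.1]{GKKW}. Hence $\EE F^*\to0$ by \eqref{eq:F}.

Given $\epsilon>0$, choose a bounded truncation $Y'$ of $Y$ with $\|Y-Y'\|_2\le\epsilon$. Choose $u\in C_c^\infty(\RR^d)\subset\cH$ with $\|\EE[Y'\mid X]-u(X)\|_2\le\epsilon$. Put $\xi=Y'-\EE[Y'\mid X]$. Then $Y=u(X)+\xi+\varphi(X,Y)$, where $\|\varphi(X,Y)\|_2\le2\epsilon$, and $\|f(X)-u(X)\|_2\le2\epsilon$. Given the covariates and labels, the variables $\xi_k$ are independent, bounded and centred. By \eqref{eq:F} and \eqref{eq:L2},
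\[
\Big\|\sum_kw_kY_k-f(X)\Big\|_2\le\big(\|u\|+\sqrt\lambda\,\|\xi\|_\infty\big)(\EE F^*)^{1/2}+C(1+\lambda)\epsilon .
\]
Since $\Gamma\to1$ and $\epsilon$ is arbitrary, $\cR_n\to0$. Every bound used, including that on $\|u\|$ as $\hat\ell$ varies, is uniform on compact sets of $\Theta$.

Conversely, take $X=0$ and $Y$ standard normal. The risk is $1/m_n$, or $\lambda^2m_n/(1+\lambda m_n)^2$ without the bias correction. So $m_n\to\infty$ is necessary.

For the corollary, condition on $W$. Almost surely, the residuals follow a regression model with the square-integrable regression function $f_W=t^T(b-\hat b)+W$. The conditional risk tends to zero by the theorem. By \eqref{eq:L2} it is bounded by a constant multiple of $\int f_W^2\,dP_X+\EE\xi^2$. Dominated convergence finishes the proof.
\end{proof}

\section{Proofs for Smooth Kernels}\label{app:smooth}

Assume (AK.3).

\subsection{Patterns and the Flat Limit}

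A \emph{pattern} is a finite set $\cA\subset\RR^{d_0}\subset\RR^d$ of atoms, with masses $\pi_a>0$ of total $|\pi|>1$, values $g_a\in\{0,1\}$, and a distinguished set of \emph{target} atoms. The \emph{window} of a target $x$ is obtained by collecting mass in order of distance from $x$ until the total is $1$. The last atom may be used only in part. We require that no other atom is at the same distance from $x$ as the last one, and that the window affinely spans $\RR^{d_0}$. Let $\hat g(x)$ be the value at $x$ of the affine least-squares fit to $g$, weighted by the window masses.

Fix a pattern and a compact set $\cS$ of hyperparameters. Let $t_0=(2+\diam\cA)/\min_\cS\hat\ell$, and put
\[
\varepsilon(h)=\psi(h)+\sup_{0\le t\le t_0}\big|\psi(th)/\psi(h)-t^2\big| .
\]
Since $\psi$ is monotone, (AK.3) gives $\varepsilon(h)\to0$ as $h\to0$. As $m\to\infty$, call a scale $h=h_m\to0$ \emph{admissible} if
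\[
m\psi(h)\to\infty\qquad\text{and}\qquad m\psi(h)\varepsilon(h)\to0 .
\]
The second condition holds when $m\psi(h)$ is constant. So $h$ is admissible whenever $m\psi(h)$ tends to infinity slowly enough.

\begin{lemma}[Flat limit]\label{lem:flat}
Let $h$ be admissible, and consider a translate of $h\cA$. Suppose that the test point is within $h/m$ of the image of a target $a_*$. Suppose that $(\pi_a+o(1))m$ training points lie within $h/m$ of the image of each atom $a$, and that there are no others within $2h\diam\cA$ of the test point. Let $a_k$ be the atom to which the $k$-th neighbour belongs. Then there are weights $w^0$, not depending on $\Theta$, such that
\[
\sum_kw_k^0=1,\qquad\sum_kw_k^0g_{a_k}\to\hat g(a_*),\qquad m|w^0|^2=O(1),\qquad\sup_{\Theta\in\cS}m|\Gamma w-w^0|^2\to0 .
\]
\end{lemma}
\begin{proof}
The proportions of neighbours belonging to the atoms converge to the window masses. Write $\bar a=(1,a)\in\RR^{1+d_0}$. Then $G=m^{-1}\sum_k\bar a_k\bar a_k^T$ has a positive definite limit. The least-squares weights $w_k^0=m^{-1}\bar a_*^TG^{-1}\bar a_k$ have the first three properties.

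Put $\varkappa=\psi(h)/\hat\ell^2$, so that $m\varkappa\to\infty$ and $m\varkappa^2\to0$. By admissibility, the kernel value between points belonging to atoms $a$ and $a'$ is $1-\varkappa|a-a'|^2+o(1/m)$, uniformly on $\cS$. For a weight vector $w$, put
\[
e_0=1-\sum_kw_k,\qquad e_1=a_*-\sum_kw_ka_k,\qquad e_2=|a_*|^2-\sum_kw_k|a_k|^2 .
\]
If $m|w|^2=O(1)$, then $\sum_k|w_k|$ and $e_2$ are bounded. Expanding $F$ gives
\[
F(w)=\lambda^{-1}|w|^2+(e_0-\varkappa e_2)^2+2\varkappa|e_1|^2+o(1/m).
\]
For $w^0$ we have $e_0=0$ and $e_1=0$, so $F(w^0)=\lambda^{-1}|w^0|^2+o(1/m)$. The kriging weights therefore satisfy
\[
m|w|^2\le\lambda mF(w^0)\le m|w^0|^2+o(1).
\]
So the expansion applies to them, and it shows that their $e_0$ and $e_1$ tend to zero. Consequently
\[
m\,w\cdot w^0=\bar a_*^TG^{-1}\big(\bar a_*-(e_0,e_1)\big)=m|w^0|^2+o(1).
\]
The last two displays give $m|w-w^0|^2\to0$. Finally, $\Gamma\to1$ uniformly on $\cS$.
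\end{proof}

\begin{lemma}[Two unstable patterns]\label{lem:pattern}
Let $\Lambda>1$.
\begin{enumerate}[(a)]
\item There is a pattern in $\RR^2$ with $\sum_a\pi_ag_a^2=1$, with $g=0$ at the targets, and with $\sum_{\text{targets }x}\pi_x\hat g(x)^2\ge\Lambda$.
\item There is a pattern in $\RR^3$ whose targets carry at least the fraction $1-1/\Lambda$ of the mass and all satisfy $\hat g(x)\ge\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both patterns have levels $j=1,\dots,J$. Put $\eta=1/(2(J+1)^2)$ and
\[
x_j=T^j(1,-j),\qquad u_j=\eta T^j(j+\tfrac12,1),
\]
where the ratio $T$ is large and is chosen last. Then
\[
x_i\cdot x_j=T^{i+j}(1+ij),\qquad u_i\cdot x_j=\eta T^{i+j}(i-j+\tfrac12),\qquad|u_j|^2\le\tfrac12\eta T^{2j}.
\]
Distances from $x_j$ are ordered by the convex function $\Delta_j(y)=|y-x_j|^2-|x_j|^2=|y|^2-2y\cdot x_j$. The directions are chosen so that $\Delta_j(u_i)<0$ only for $i=j$. Each window will therefore contain an atom that no other window uses.

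(a) Give the origin mass $1$ and value $1$. At level $j$, place a target of mass $\delta^2$ at $x_j$, and atoms of mass $\frac13$ at $u_j$ and at $u_j'=\frac12u_j+\delta x_j$. These three atoms have value $0$. Take $\delta$ so small that $\delta(1+J^2)<\eta/4$ and $J\delta^2<\frac13$.

For large $T$, the function $\Delta_j$ is negative at $x_1,\dots,x_j,u_j,u_j'$, zero at the origin, and positive at all other atoms. The window of $x_j$ thus consists of the listed atoms and mass $\frac13-j\delta^2$ at the origin.

The least-squares fit is invariant under linear changes of coordinates. Use coordinates $(s_1,s_2)$ in the basis $(x_j,u_j)$, and write the fit as $b_0+(b_1/\delta)s_1+b_2s_2$. As $T\to\infty$, the atoms $x_i$ with $i<j$ tend to the origin in these coordinates. If we then let $\delta\to0$, the least-squares objective tends to the strictly convex quadratic
\[
\tfrac13\Big[(b_0-1)^2+(b_0+b_2)^2+(b_0+b_1+\tfrac12b_2)^2\Big]+b_1^2 .
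\]
Minimising over $b_0$ and $b_2$ leaves $\frac29(b_1+\frac12)^2+b_1^2$, whose minimiser is $b_1=-\frac1{11}$. Hence $\delta^2\hat g(x_j)^2=(\delta b_0+b_1)^2$ tends to $1/121$ in this iterated limit. Choose $J\ge200\Lambda$, then $\delta$ small, and then $T$ large.

(b) Let $e_3$ be the third coordinate vector, let $0<\delta<\frac12$, and let $K\ge2$ be an integer. Level $j$ has the following three atoms.
\[
\begin{array}{c|ccc}
\text{atom}&x_j&z_j=x_j+u_j+e_3&y_j=u_j+Le_3\\\hline
\text{mass}&(1-2\delta)/K&\delta/K&\delta/K\\
\text{value}&0&1&0
\end{array}
\]
The targets are the $x_j$ with $j>2K$.

As $T\to\infty$, the function $\Delta_j$ is negative and of order $T^{2j}$ on level $j$. It is positive on higher levels and at $y_i$ for $i<j$. For $i<j$,
\[
\Delta_j(x_i)\sim-2T^{i+j}(1+ij),\qquad\Delta_j(z_i)\sim-2T^{i+j}\big(1+ij-\eta(j-i-\tfrac12)\big)<0 .
\]
So the window of a target $x_j$ consists of level $j$, followed without ties by $x_{j-1},z_{j-1},x_{j-2},z_{j-2},\dots$ until mass $1$ is reached. There is enough such mass because $j>2K$. Let $A/K$ and $B/K$ be the total window masses of these lower $x$-atoms and $z$-atoms. The numbers $A$ and $B$ depend only on $K$ and $\delta$, and both tend to infinity with $K$.

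Use coordinates $(s_1,s_2,s_3)$ in the basis $(x_j,u_j,e_3)$, and write the fit as $b_0+b_1s_1+b_2s_2+b_3s_3$. As $T\to\infty$, the lower atoms tend to $(0,0,0)$ and $(0,0,1)$. The objective, multiplied by $K$, tends to the strictly convex quadratic
\[
Ab_0^2+B(b_0+b_3-1)^2+(1-2\delta)(b_0+b_1)^2+\delta(b_0+b_1+b_2+b_3-1)^2+\delta(b_0+b_2+Lb_3)^2,
\]
which does not depend on $j$ or $J$. Its minimum is at most $\delta L^2$, the value at $(0,0,0,1)$. Hence, as $K\to\infty$, the minimiser has $b_0\to0$ and $b_3\to1$. The pair $(b_1,b_2)$ then tends to the minimiser of
\[
(1-2\delta)b_1^2+\delta(b_1+b_2)^2+\delta(b_2+L)^2 ,
\]
which has $b_1=\delta L/(2-3\delta)$. This is the iterated limit of $\hat g(x_j)=b_0+b_1$.

The targets carry the fraction $(1-2\delta)(1-2K/J)$ of the mass. Choose $\delta$ small, and then $L$, $K$, $J$ and $T$ large, in that order.
\end{proof}

\subsection{The Counterexamples and the Threshold}

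Write $\cS_k=[1/k,k]^3$ and $m=m_n$. In both constructions, the number of training points near an atom $a$ is binomial with mean $(1+o(1))\pi_am$. With probability tending to one, the counts in one copy of the pattern are all within $m^{2/3}$ of their means. Lemma~\ref{lem:flat} holds along every sequence of such configurations, and so it holds uniformly over them.

\begin{proof}[Proof of Theorem~\ref{thm:never}]
Take disjoint open cubes $U_0,U_1,\dots$ in $[0,1]^d$. For $k\ge1$, take the pattern of Lemma~\ref{lem:pattern}(a) with $\Lambda=4^k$, and a scale $h$ admissible for this pattern and $\cS_k$. Place $h\cA$ at the centre of $U_k$. Spread probability $\pi_am/n$ uniformly on the ball of radius $h/m$ about the image of each atom $a$. On that ball put $f=(2^{-k}n/m)^{1/2}g_a$.

Fix $n=n_k>n_{k-1}$ so large that three conditions hold. First, $|\pi|m/n\le2^{-k}$. Second, the balls are disjoint, and the $3h\diam\cA$-neighbourhood of the copy lies in $U_k$. Third, with probability at least $\frac12$, for every $\Theta\in\cS_k$ and every target $x$,
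\[
|\hat f_n|\ge\tfrac12(2^{-k}n/m)^{1/2}|\hat g(x)|\qquad\text{on the ball belonging to $x$.}
\]
The third condition follows from Lemma~\ref{lem:flat}, whatever the law is outside $U_k$.

Spread the remaining probability uniformly on $U_0$, and put $f=0$ wherever it is not yet defined. Then $\EE f(X)^2=\sum_k2^{-k}=1$. For $\Theta\in\cS_k$ we have $\cR_{n_k}\ge\frac18\,2^{-k}4^k$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
We construct nested finite families of disjoint closed cubes, called cells, each with a positive probability. Stage $0$ is the unit cube. Suppose that the stages before $k$ have been built, with sample sizes $n_1,\dots,n_{k-1}$.

By \eqref{eq:F}, $\Gamma\sum_i|w_i|\le\Gamma\sqrt{\lambda m}$ for every design. Let $W_l$ bound this quantity for $n=n_l$ and $\Theta\in\cS_l$. Put
\[
A_k=2^{-k-2}/\max\{1,W_1,\dots,W_{k-1}\}.
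\]
Take the pattern of Lemma~\ref{lem:pattern}(b) with $\Lambda=(k+3)/A_k\ge2^k$.

Let $n\to\infty$ along a sequence on which $\kappa_n\to\infty$. Choose $h$ admissible for this pattern and $\cS_k$, with $m\psi(h)$ growing so slowly that $m\psi(h)/\kappa_n\to0$. This says that $\psi(h)/\psi((m/n)^{1/d})\to0$. By (AK.3) and monotonicity, $h=o((m/n)^{1/d})$.

Divide each cell $Q$ of stage $k-1$ into $q^d$ equal boxes, where
\[
q=\Big\lceil\big(nP(Q)/(m|\pi|)\big)^{1/d}\Big\rceil\to\infty .
\]
The boxes have sides of order $(m/n)^{1/d}$, which is much larger than $h$. Place $h\cA$ at the centre of every box. Replace the image of each atom $a$ by a cube of diameter $h/m$. These cubes are the cells of stage $k$. Give such a cell probability
\[
P(Q)q^{-d}\pi_a/|\pi|=(1+o(1))\pi_am/n .
\]
Let $g^{(k)}:\RR^d\to[0,1]$ be continuous and equal to $g_a$ on each new cell of type $a$. We fix $n=n_k$ below, large enough in particular that $q\ge k$ for every $Q$.

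The cell probabilities define a law $P_X$ on the unit cube. A sphere meets only $O(q^{d-1})$ boxes of each grid, so every sphere has $P_X$-measure zero. The function $f=\sum_kA_kg^{(k)}$ is continuous, with values in $[0,\frac14]$.

Consider the event that $X$ lies in a target cell of stage $k$, and that the counts in its box are within $m^{2/3}$ of their means. Its probability is at least $1-2^{-k}-o(1)$, and it does not depend on later stages. On this event we split the prediction into three parts, uniformly in $\Theta\in\cS_k$.
\begin{itemize}
\item The function $\sum_{l<k}A_lg^{(l)}$ is a non-negative constant on the box. By Lemma~\ref{lem:flat}, the stages $l\le k$ contribute at least $A_k\Lambda-o(1)=k+3-o(1)$.
\item The later stages contribute at most $W_k\sum_{l>k}A_l\le1$ in absolute value.
\item Let $\xi$ be the noise vector at the neighbours. It contributes at most $|w^0\cdot\xi|+\sup_{\cS_k}|\Gamma w-w^0|\,|\xi|$ in absolute value. Given the covariates, the second moment of this bound is at most $2|w^0|^2+2m\sup_{\cS_k}|\Gamma w-w^0|^2=o(1)$.
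\end{itemize}
We can therefore fix $n_k>n_{k-1}$ so that $\inf_{\cS_k}\hat f_{n_k}(X)\ge k$ with probability at least $1-2^{1-k}$, whatever the later stages and the noise law. Every compact $\cS$ lies in $\cS_k$ for all large $k$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Let $r$ be the distance from $X$ to its $m$-th neighbour, and put $H=(m/n)^{1/d}$. For $t$ at most the diameter of the support, partition the support into at most $Ct^{-d}$ sets of diameter at most $t$. Among the $n+1$ exchangeable points, any point whose $m$-th neighbour is farther than $t$ lies in a set containing at most $m$ points. Hence $P(r>t)\le CH^dt^{-d}$. This bound is trivial for larger $t$.

The function $\sqrt\psi$ is increasing, and it is subadditive by the triangle inequality in $\cH$. So $\psi(tH)\le(1+t)^2\psi(H)$. By \eqref{eq:F},
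\[
m|w|^2\le\lambda mF^*\le V_n:=1+2\lambda\kappa_n\big(1+r/(\hat\ell H)\big)^2 .
\]
Since $d\ge3$ and $\kappa_n$ is bounded, the variables $V_n$ are uniformly integrable. In particular $\EE|w|^2\to0$, so the contribution of the noise to $\cR_n$ vanishes.

Applying the last inequality of \eqref{eq:F} to $u=c_X$ gives
\[
\Big|1-\sum_kw_k\Big|\le\sqrt{F^*}+\sqrt{V_n}\,\psi(r/\hat\ell)\to0\qquad\text{in probability.}
\]
Put $Z_n=m^{-1}\sum_k(f(X_k)-f(X))^2$. For continuous compactly supported $f$ we have $\EE Z_n\to0$. Lemma~\ref{lem:cone} and exchangeability give $\EE\,m^{-1}\sum_k\varphi(X_k)^2\le C\,\EE\varphi(X)^2$, so by approximation $\EE Z_n\to0$ for every $f\in L_2(P_X)$. Now
\[
\Big|\Gamma\sum_kw_kf(X_k)-f(X)\Big|\le\Gamma\sqrt{V_nZ_n}+\|f\|_\infty\Big|\Gamma\sum_kw_k-1\Big|\to0\qquad\text{in probability.}
\]
Since $f$ is bounded, the square of the left side is at most $CV_n$. By uniform integrability the convergence also holds in $L_2$. Hence $\cR_n\to0$.
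\end{proof}

\end{document}
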